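# HOW FAR CAN MALLOWS' $C_p$ BE IMPROVED ON A GIVEN LIST OF LINEAR MODELS?

Claude

*Autonomous unpublished manuscript*

*Abstract:* Mallows' $C_p$ is compared with all other selection rules on an arbitrary finite list of linear models, under normal errors with known variance $\sigma^2$. A rule is judged by its regret, the expected excess of its squared error loss over the smallest loss in the list. For every list, the maximum regret of the $C_p$ is at most 35 times the minimax regret on each centered ball of means with squared radius at least $(8p+80)\sigma^2$, where $p$ is the dimension spanned by the list. More is true when, for all $k$ above a level tending to infinity, the models of dimension at most $k$ together span $O(k)$ dimensions. The $C_p$ is then uniformly loss efficient above that level whenever any rule is, and we give a necessary and sufficient condition for this to happen. The order $O(k)$ is sharp. If it is exceeded by any diverging factor, there are lists on which an explicit rule is uniformly loss efficient, while no least squares criterion with a nonrandom penalty is.

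*Key words and phrases:* Asymptotic loss efficiency, $C_p$, Gaussian chaos, minimax regret, oracle inequality, penalized least squares.

## 1. Introduction

Suppose that we observe $y=\mu+e$ in $\mathbb R^n$, where $\mu$ is unknown and $e\sim N(0,\sigma^2I)$. A *list* is a finite family of linear subspaces $V_\alpha$, $\alpha\in\mathcal A$, with dimensions $p_\alpha$ and orthogonal projections $H_\alpha$. Under model $\alpha$ the mean is estimated by $H_\alpha y$, with loss

$$L(\alpha)=\|\mu-H_\alpha y\|^2 .$$

A *rule* $\hat\alpha$ is any measurable, possibly randomized, way of choosing a model from the data. It may be designed for the list at hand. Three kinds of lists will serve as illustrations.

**Example 1. Nested models.** The regressors are ordered, and $V_j$ is spanned by the first $j$ of them.

**Example 2. Groups of regressors.** There are $J$ mutually orthogonal groups, each of dimension $m$, and any union of groups is a model. For $m=1$ this is all-subsets selection. For $J=1$ it is, apart from an intercept, the choice between one mean and $m+1$ means in a one-way layout.

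**Example 3. Subsets of the leading regressors.** The regressors are ordered and linearly independent. The list is any family of subsets such that a subset of size $k$ uses only the first $\kappa k$ regressors. It may have exponentially many models of each dimension, overlapping in an arbitrary way.

The $C_p$ (Mallows (1973)) selects a minimizer $\hat\alpha_C$ of

$$\Gamma(\alpha)=\|y-H_\alpha y\|^2+2\sigma^2p_\alpha . \tag{1.1}$$

Shibata (1981), Li (1987) and Shao (1997) gave conditions for its asymptotic loss efficiency,

$$L(\hat\alpha)\big/\min_\alpha L(\alpha)\to_p1. \tag{1.2}$$

Their conditions limit the number of models with small risk. Under one of them, his condition (2.6), Shao sorted the common procedures into three classes. The discussion of his paper raised broader questions. Stone asked whether that condition is necessary. Beran compared procedures by their maximum risks over balls of means. In the rejoinder, Shao proposed ranking procedures by the rate of convergence in (1.2). A common question lies behind these: when the $C_p$ does badly on a list, could some other rule have done well?

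Later work gives finite-sample upper bounds for the $C_p$ and related criteria; see Kneip (1994), Birgé and Massart (2001), Baraud, Giraud and Huet (2014), Bellec (2018), Tibshirani and Rosset (2019), Cauchois, Ali and Duchi (2021), and Bellec and Zhang (2021). The lower bounds known to us are of two types. Some hold for all rules, but concern a special list or a least favorable family of a given size (Foster and George (1994), Juditsky, Rigollet and Tsybakov (2008)). Others concern particular procedures (Birgé and Massart (2007), Lecué and Mendelson (2010)). We know of no comparison of the $C_p$ with all rules on an arbitrary given list. A favorable answer is not to be taken for granted. For instance, least squares over a convex set need not attain the minimax rate of that set (Chatterjee (2014), Prasadan and Neykov (2024)).

This paper makes the comparison. Section 2 contains the definitions. In Section 3 we show that, on every list and every sufficiently large ball of means, the $C_p$ has minimax regret up to a numerical factor. Under a condition on the dimensions spanned by the small models, we obtain a similar comparison at each level of the optimal risk. In Section 4 we show that, under the same condition, the $C_p$ is uniformly loss efficient whenever any rule is. We also show that this statement becomes false if the constant in the condition is allowed to diverge. All proofs are in Section 5.

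## 2. Notation and Definitions

Units are chosen so that $\sigma^2=1$. The errors are normal and the variance is known unless the contrary is stated. We write $\mathcal V$ for the span of all the models, $P$ for the projection onto $\mathcal V$, and $p=\dim\mathcal V$. No model is assumed to be correct. The symbols $z$, $\tilde z$ denote independent standard normal vectors.

The risk of model $\alpha$ is $R(\alpha)=\|(I-H_\alpha)\mu\|^2+p_\alpha$. Let $\alpha^*$ minimize it, and put $R^*=R^*(\mu)=R(\alpha^*)$ and $\Delta_\alpha=R(\alpha)-R^*$. With

$$\ell_\alpha(x)=\langle (I-H_\alpha)\mu,x\rangle,\qquad q_\alpha(x)=\|H_\alpha x\|^2-p_\alpha,$$

we have

$$L(\alpha)=R(\alpha)+q_\alpha(e),\qquad \Gamma(\alpha)=\|e\|^2+R(\alpha)+2\ell_\alpha(e)-q_\alpha(e). \tag{2.1}$$

The *regret* of a rule, and the minimax regret on a ball, are

$$\rho(\hat\alpha,\mu)=E\big[L(\hat\alpha)-\min_\alpha L(\alpha)\big],\qquad M(t)=\inf_{\hat\alpha}\sup_{\|\mu\|^2\le t}\rho(\hat\alpha,\mu).$$

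Two quantities measure the difficulty of a list:

$$G=E\max_\alpha\langle H_\alpha z,\tilde z\rangle,\qquad W(\mu)=E\max_\alpha\{4\ell_\alpha(z)-\Delta_\alpha\}. \tag{2.2}$$

Both are nonnegative. The first is the expected maximum of a decoupled Gaussian chaos. The second is an offset complexity of the kind used by Liang, Rakhlin and Sridharan (2015).

We also need versions of these at a given scale. For real $k\ge\min_\alpha p_\alpha$, let $\mathcal A_k=\{\alpha:p_\alpha\le k\}$, and let $P_k$ be the projection onto the span of the models in $\mathcal A_k$. Define $G_k$ and $W_k(\mu)$ by restricting the maxima in (2.2) to $\mathcal A_k$, and set

$$\omega(k)=G_k+\sup\{W_k(\mu):R^*(\mu)\le k\}.$$

A *level* is a number $r\ge\max(1,\min_\alpha p_\alpha)$. For $\kappa\geq 1$, the list has *spread at most $\kappa$ above $r$* if

$$\operatorname{rank}P_k\le\kappa k\qquad\text{for all }k\ge r. \tag{2.3}$$

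This holds with $\kappa=1$ in Example 1, and with the given $\kappa$ in Example 3. It holds for every list if $r\ge p/\kappa$. It places no bound on the number of models.

Finally, consider a sequence of lists with levels $r_n\to\infty$. A sequence of rules is *uniformly loss efficient above $r_n$* if, for every $\epsilon>0$,

$$\sup_{\mu\in\mathbb R^n}\Pr\nolimits_\mu\Big\{L(\hat\alpha)>(1+\epsilon)\min_\alpha L(\alpha)+\epsilon r_n\Big\}\to0. \tag{2.4}$$

This is implied by (1.2) holding uniformly in $\mu$. Some uniformity is needed when all rules compete, since a rule built for one known mean can always select the best model at that mean.

## 3. The Regret of the $C_p$

The first result bounds the regret of the $C_p$ at one mean by the average regrets of any competitor under two normal priors,

$$\pi_0=N(0,P),\qquad \pi^\mu=N\big(\mu/\sqrt5,\ \tfrac45P\big).$$

**Theorem 1.** *For every list, every $\mu$ and every rule $\hat\alpha$,*

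$$\rho(\hat\alpha_C,\mu)\ \le\ W(\mu)+8G\ \le\ 15\int\rho(\hat\alpha,\theta)\,\pi^\mu(d\theta)+19\int\rho(\hat\alpha,\theta)\,\pi_0(d\theta). \tag{3.1}$$

The first inequality comes from the usual comparison of $\Gamma(\hat\alpha_C)$ with $\Gamma(\alpha^*)$, as in Tibshirani and Rosset (2019). The substance is in the second. Under $\pi_0$ all models are tied given the data, and every rule has average regret $2G$. The use of ties to obtain lower bounds is familiar from the study of empirical risk minimization (Lecué and Mendelson (2010)).

The choice of $\pi^\mu$ rests on a property of projections. A random signal of variance 4 per coordinate rewards each fitted dimension by 4, while errors of variance 5 charge it 5. The net price of a dimension remains 1. After rescaling, therefore, every rule faces the same risk differences $\Delta_\alpha$ as the $C_p$ faces at $\mu$, but with larger fluctuations.

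**Theorem 2.** *For every list and every $t$ with $8p+80\le t\le\infty$, the following hold.*

(i) *The minimax regret satisfies*

$$M(t)\le\sup_{\|\mu\|^2\le t}\rho(\hat\alpha_C,\mu)\le\sup_{\|\mu\|^2\le t}W(\mu)+8G\le35\,M(t).$$

(ii) *Suppose that $n\ge2p$ and that $\sigma^2$ in* (1.1) *is replaced by $\hat\sigma^2=\|y-Py\|^2/(n-p)$. Then the regret of the $C_p$ is at most $44M(t)$ for all $\mu\in\mathcal V$ with $\|\mu\|^2\le t$.*

(iii) *Suppose that the errors are independent, with mean* 0, *variance* 1 *and $E\exp(e_i^2/K^2)\le2$. Then the regret of the $C_p$ is at most $C_KM(t)$ for $\|\mu\|^2\le t$. Here $M(t)$ is still the minimax regret under normal errors, and $C_K$ depends only on $K$.*

Thus no criterion, cross-validation scheme or Bayes rule can improve the order of the maximum regret of the $C_p$ on such a ball, whatever the design and the list. Part (i) also determines that order in terms of (2.2).

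**Example 2.** (continued) Both maxima in (2.2) split into sums over the groups. Each group contributes between $\sqrt m/\pi$ and $\sqrt m/2$ to $G$. A group in which $\mu$ has norm $a$ contributes $E(4aZ-|a^2-m|)_+$ to $W(\mu)$, where $Z\sim N(0,1)$. This is at most $4\sqrt{2m}$ if $a^2\le2m$, and at most 8 otherwise. Hence $M(t)$ has exact order $J\sqrt m$ for $t\ge 8p+80$.

If the 2 in (1.1) is replaced by $\lambda_n\ge\lambda>2$, the maximum regret is at least of order $Jm$ as $m\to\infty$. To see this, take $a^2=m\min(\lambda/2,2)$ in every group. So Theorem 2 does not extend to the heavier penalties in Shao's second and third classes.

The maximum in Theorem 2 may come from means at which every model has a large risk. The next result compares rules at each value of $R^*$. Let $\psi$ be a function on $[r,\infty)$ such that

$$\psi(k)\text{ is nondecreasing},\qquad \psi(k)/k\text{ is nonincreasing},\qquad \psi(k)\ge\sqrt k. \tag{3.2}$$

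**Theorem 3.** *There are positive constants $c$ and $C$, depending only on $\kappa$, for which the following hold whenever* (2.3) *and* (3.2) *hold and $\psi(r)\le cr$.*

(i) *If $\omega(k)\le\psi(k)$ for all $k\ge r$, then*

$$\rho(\hat\alpha_C,\mu)\le C\psi(R^*(\mu)+r)\qquad\text{for all }\mu. \tag{3.3}$$

(ii) *If some rule satisfies $\rho(\hat\alpha,\mu)\le\psi(R^*(\mu)+r)$ for all $\mu$, then $\omega(k)\le C\psi(k)$ for all $k\ge r$, and* (3.3) *holds.*

**Remark 1.** Take $\psi(k)=Ak^\gamma$, with $A\ge1$ and $1/2\le\gamma<1$. The corresponding oracle inequality gives the rate $(R^*)^{\gamma-1}$ for the regret relative to $R^*$. On a list of bounded spread, if any rule has such a guarantee for all means, then the $C_p$ has it too, up to a constant. For these lists and rates, this answers a uniform version of the question in Shao's rejoinder.

**Remark 2.** The competitors in these theorems select a model and fit it by least squares. Estimators that shrink or average the fits can do better, as Beran's discussion of Shao (1997) shows.

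## 4. Asymptotic Loss Efficiency

We now let the list depend on $n$ and write $\omega_n$ for its function $\omega$.

**Theorem 4.** *Suppose that $r_n\to\infty$ and that* (2.3) *holds with $r=r_n$ and a fixed $\kappa$. The following are equivalent.*

(a) *Some sequence of rules is uniformly loss efficient above $r_n$.*

(b) *The $C_p$ is uniformly loss efficient above $r_n$.*

(c) $\sup_{k\ge r_n}\omega_n(k)/k\to0$.

*When they hold, the $C_p$ satisfies* (1.2) *along every sequence of means with $\liminf R^*(\mu_n)/r_n>0$. Both conclusions about the $C_p$ remain valid if $\sigma^2$ is replaced by a uniformly consistent estimator.*

**Remark 3.** For uniform efficiency on lists of bounded spread, (c) is the exact replacement for the counting conditions that Stone asked about. Counting gives an upper bound for $\omega$. If $R^*\le k$, $p_\alpha\le k$ and $0<u\le1/8$, then

$$Ee^{u\{4\ell_\alpha(z)-\Delta_\alpha\}}\le e^{8u^2k},\qquad Ee^{u\langle H_\alpha z,\tilde z\rangle}\le e^{u^2k}.$$

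Hence $\omega(k)$ is at most a constant times $(k\log|\mathcal A_k|)^{1/2}+\log|\mathcal A_k|$.

Since Theorem 2 needs no condition on the list, one might expect (a) and (b) to be equivalent in general. They are not, and no diverging bound on the spread is enough.

**Theorem 5.** *Let $r_n\to\infty$ and $\kappa_n\to\infty$ be any sequences with $\kappa_nr_n\le n$. For large $n$ there is a list with smallest dimension $2\lfloor r_n/2\rfloor$, containing its own span and satisfying* (2.3) *with $r=r_n$ and $\kappa=\kappa_n$, for which the following hold.*

(i) *An explicit rule, namely the $C_p$ applied after a screening step, satisfies* (1.2) *uniformly in $\mu\in\mathbb R^n$.*

(ii) *For any nonrandom penalties $\mathrm{pen}_n(\alpha)$, there are means $\mu_n$ at which the minimizer of $\|y-H_\alpha y\|^2+\mathrm{pen}_n(\alpha)$ has loss ratio at least* 1.001 *with probability tending to one. This rule also violates* (2.4).

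(iii) *At $\mu=0$ the loss ratio of the $C_p$ is at least $3-o_p(1)$.*

*If $\kappa_n\ge e^{r_n/8}$, the models can be taken to be subsets of a single system of orthonormal regressors.*

The list consists of a small model $U$, the full model, and many intermediate models. Each intermediate model omits half of $U$ and adds a block of its own. The $C_p$ estimates the bias due to the omitted half without bias, so this estimate can be negative. A search over the list finds a model for which it is negative enough to reverse the comparison with $U$. The true bias is never negative, and so a model is not worth considering unless its own block justifies the extra dimensions. The screening step uses this fact. A nonrandom penalty cannot.

The results may be summarized as follows.

1. In maximum regret over large balls, the $C_p$ is optimal up to a numerical factor on every list.
2. On lists of bounded spread, it attains uniform loss efficiency, and the oracle inequalities of Theorem 3, whenever any rule does.
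3. On lists of unbounded spread, uniform loss efficiency can be attainable and yet beyond every nonrandom penalty.

We do not have a description of all the lists of unbounded spread that admit an efficient rule. The constants 35, 44 and 1.001 have not been optimized.

## 5. Proofs

**Lemma 1.** *For any list, any orthogonal projection $Q$ and either sign,*

$$E\max_\alpha\pm\langle H_\alpha Qz,(I-Q)z\rangle\le G,\qquad E\max_\alpha\pm\{\|H_\alpha Qz\|^2-\operatorname{tr}H_\alpha Q\}\le2G.$$

*Moreover, $\|H_\alpha-H_\beta\|_F\le\pi G$ for all $\alpha,\beta$, where $\|\cdot\|_F$ is the Frobenius norm.*

**Proof.** The pair $(Qz,\pm(I-Q)z)$ has the law of $(Qz,(I-Q)\tilde z)$. Given the latter pair, $\langle H_\alpha z,\tilde z\rangle$ has conditional mean $\langle H_\alpha Qz,(I-Q)\tilde z\rangle$. Jensen's inequality gives the first bound.

Next, $\|H_\alpha Qz\|^2-\operatorname{tr}H_\alpha Q$ is the conditional mean, given $Qz$, of

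$$q_\alpha(z)-q_\alpha(\tilde z)=\langle H_\alpha(z+\tilde z),z-\tilde z\rangle.$$

This process is symmetric and has the law of $2\langle H_\alpha z,\tilde z\rangle$. The second bound follows.

Finally, with $B=H_\alpha-H_\beta$,

$$G\ge\tfrac12E|\langle Bz,\tilde z\rangle|=(2\pi)^{-1/2}E\|Bz\|\ge\|B\|_F/\pi.$$

The last step is Jensen's inequality, applied to the absolute coordinates of $z$ in an eigenbasis of $B$.

**Proof of Theorem 1.** Write $\hat\Delta,\hat\ell,\hat q$ for $\Delta_\alpha,\ell_\alpha(e),q_\alpha(e)$ at $\alpha=\hat\alpha_C$. By (2.1), the inequality $\Gamma(\hat\alpha_C)\le\Gamma(\alpha^*)$ is equivalent to

$$\hat\Delta\le(-4\hat\ell-\hat\Delta)+2\hat q+4\ell_{\alpha^*}(e)-2q_{\alpha^*}(e). \tag{5.1}$$

The last two terms have mean zero. Also $L(\hat\alpha_C)-\min_\alpha L(\alpha)\le\hat\Delta+\hat q+\max_\alpha\{-q_\alpha(e)\}$. Hence

$$\rho(\hat\alpha_C,\mu)\le E\max_\alpha\{-4\ell_\alpha(e)-\Delta_\alpha\}+3E\max_\alpha q_\alpha(e)+E\max_\alpha\{-q_\alpha(e)\}. \tag{5.2}$$

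By Lemma 1, this is at most $W(\mu)+8G$.

When the mean is $\theta$, the loss can be written as

$$L(\alpha)=\|\theta\|^2-\langle H_\alpha y,\theta-e\rangle. \tag{5.3}$$

Under $\pi_0$, both $Py$ and $P(\theta-e)$ are $N(0,2P)$, and $P(\theta-e)$ is independent of $y$. The inner product in (5.3) therefore has mean zero at the model chosen by any rule, while its maximum has mean $2G$. Thus

$$\int\rho(\hat\alpha,\theta)\,\pi_0(d\theta)=2G. \tag{5.4}$$

For later use we treat a family of priors containing $\pi^\mu$. Let $\tau\ge2$, $s=(1+\tau^2)^{1/2}$ and $\theta=(\mu+\tau P\xi)/s$, where $\xi$ is standard normal and independent of $e$. Let $B_\tau$ be the average regret of $\hat\alpha$ under this prior, and put

$$W^{(\tau)}=E\max_\alpha\{2\tau\ell_\alpha(z)-\Delta_\alpha\}.$$

Here and below, $\ell_\alpha$, $\Delta_\alpha$ and $R^*$ refer to the fixed vector $\mu$, while $L$ is the loss at $\theta$. We may replace $z$ by $\pm Pz$ in $W^{(\tau)}$, because $\ell_\alpha(z-Pz)$ is centered and does not depend on $\alpha$. Since $s^2-\tau^2=1$, expansion gives

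$$s^2L(\alpha)-\tau^2\|P\xi\|^2-R^*=\Delta_\alpha+2\tau\ell_\alpha(P\xi)-\tau^2q_\alpha(\xi)+s^2q_\alpha(e). \tag{5.5}$$

Evaluate the right side at a minimizer of $\Delta_\alpha+2\tau\ell_\alpha(P\xi)$, which is independent of $e$. By Lemma 1, the minimum of (5.5) has mean at most $-W^{(\tau)}+2\tau^2G$.

Put $z=(\tau\xi+se)/(\tau^2+s^2)^{1/2}$ and $\vartheta=\tau/(\tau^2+s^2)^{1/2}$. The data are equivalent to $(Pz,e-Pe)$. Given the data, the right side of (5.5) has conditional mean

$$\Delta_\alpha+2\tau\vartheta\,\ell_\alpha(Pz)+\frac{s^4-\tau^4}{\tau^2+s^2}\,q_\alpha(z)\ \ge\ \vartheta\{\Delta_\alpha+2\tau\ell_\alpha(Pz)\}+q_\alpha(z).$$

So its mean at $\hat\alpha$ is at least $-\vartheta W^{(\tau)}-2G$. Subtracting the two bounds gives

$$W^{(\tau)}\le s^2(B_\tau+2G)/(1-\vartheta). \tag{5.6}$$

For $\tau=2$ we have $s^2=5$ and $\vartheta=2/3$, so $W(\mu)\le15(B_2+2G)$. Together with (5.4), this proves (3.1).

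**Proof of Theorem 2.** (i) Take a rule whose regret is at most $M'$ on the ball. By Lemma 1, $|L(\alpha)-L(\beta)|\le\pi G(\|\theta\|^2+\|Pe\|^2)$. So the regret at any $\theta$ is at most $\pi G(\|\theta\|^2+p)$.

Let $\|\mu\|^2\le t<\infty$, and let $\theta$ be either $P\xi$ or $(\mu+\tau P\xi)/s$ with $\tau\ge2$. Since $(s-1)/\tau\ge0.618$, the event $\|\theta\|^2>t$ implies $\|P\xi\|>0.618\sqrt t$. It follows that, on this event,

$$\|P\xi\|^2>3p+30,\qquad \|\theta\|^2+p\le4\|P\xi\|^2 .$$

The means outside the ball therefore contribute to the average regret at most

$$4\pi G\,p\Pr\{\chi^2_{p+2}>3p+30\}\le4\pi G\,p\,2^{p/2+1}e^{-(3p+30)/4}\le0.013\,G.$$

For $t=\infty$ they contribute nothing. By (5.4), $2G\le M'+0.013G$. Hence $2G\le1.007M'$, and then $B_\tau\le1.007M'$. Letting $M'$ decrease to $M(t)$ and using (5.6), we obtain

$$G\le0.504M(t),\qquad W(\mu)+8G\le34.3M(t),\qquad W^{(\tau)}\le C_\tau M(t), \tag{5.7}$$

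where $C_\tau$ depends only on $\tau$. This proves (i).

(ii) Estimating the variance adds $4(\hat\sigma^2-1)(p_{\alpha^*}-p_{\hat\alpha_C})$ to the right side of (5.1). Let $d=\max_{\alpha,\beta}|p_\alpha-p_\beta|$, so that $d\le p\le n-p$. Since $\|H_\alpha-H_\beta\|_F^2\ge|p_\alpha-p_\beta|$, Lemma 1 gives $\sqrt d\le\pi G$. The added term has mean at most

$$4d\{2/(n-p)\}^{1/2}\le4\sqrt2\,\pi G\le9M(t).$$

(iii) We bound (5.2), which remains valid, by standard comparison and decoupling arguments (see Ledoux and Talagrand (1991, Chapter 4)). Write $X\preceq Y$ if $Ef(X)\le Ef(Y)$ for all convex $f$.

Suppose that $X$ and $Y$ are symmetric, and that $\Pr\{|X|>x\}\le b\Pr\{|Y|>x\}$ for all $x>0$, where $b\ge1$. Then $X\preceq bY$. Indeed, let $\iota$ be an independent Bernoulli variable with mean $1/b$. Jensen's inequality gives $X\preceq b\iota X$. Moreover $|\iota X|$ is stochastically smaller than $|Y|$, and $f(x)+f(-x)$ is nondecreasing for $x\ge0$.

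After symmetrization, this gives $e_i\preceq az_i$ and $e_i^2-1\preceq az_i\tilde z_i$ for some $a\ge1$ depending only on $K$. Replacing one coordinate at a time, we bound the first term of (5.2) by $W^{(2a)}$.

Let $h_{ij}^\alpha$ be the entries of $H_\alpha$. The diagonal part of $q_\alpha(e)$ is $\sum_ih^\alpha_{ii}(e_i^2-1)$. With either sign, its expected maximum is at most

$$aE\max_\alpha\sum_ih^\alpha_{ii}z_i\tilde z_i\le aG,$$

because the last sum is the conditional mean of $\langle H_\alpha z,\tilde z\rangle$ given all the products $z_i\tilde z_i$. The off-diagonal part is $4E_Q\langle H_\alpha Qe,(I-Q)e\rangle$, where $Q$ projects onto a uniformly random set of coordinates. This form is affine in each coordinate. By Jensen's inequality, replacement and Lemma 1, its expected maximum with either sign is at most $4a^2G$. Now apply (5.7).

We next prepare the proofs of Theorems 3 and 4. We use the Maurey–Pisier inequality (Pisier (1986)) in the following form. For a locally Lipschitz function $f$,

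$$E\{f(z)-Ef(z)\}^4\le3(\pi/2)^4E\|\nabla f(z)\|^4. \tag{5.8}$$

**Lemma 2.** *Let $X_\alpha$ be polynomials in $z$, let $w_\alpha\ge0$, and let $k\geq\max(1,\min_\alpha w_\alpha)$. Put $Z_t=\max\{X_\alpha:w_\alpha\le t\}$. Suppose that $EZ_t\le at$ and $E\|\nabla Z_t\|^4\le bt^2$ for all $t\ge k$, where $a,b\ge0$. Then for every $h>0$ there is a random variable $\zeta\ge0$ such that*

$$X_\alpha\le(a+h)\max(k,1.1w_\alpha)+\zeta\ \text{ for all }\alpha,\qquad E\zeta\le C_0b/(h^3k),$$

*where $C_0$ is a numerical constant.*

**Proof.** Let $k_j=1.1^jk$ and $\zeta=\sum_{j\ge0}(Z_{k_j}-EZ_{k_j}-hk_j)_+$. For the first assertion, use the smallest $j$ with $w_\alpha\le k_j$. For the second, use $(x-u)_+\le x^4/u^3$, apply (5.8), and sum a geometric series.

Until the proof of Theorem 5, we assume (2.3) and (3.2), and $C$ denotes constants depending only on $\kappa$. Note that $E\|P_tz\|^4\le3\kappa^2t^2$ for $t\ge r$.

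**Lemma 3.** *Suppose that $G_t\le D\psi(t)$ for all $t\ge r$, where $D$ depends only on $\kappa$. Let $k\ge r$, let $\eta=\psi(k)/k$, and let $Q$ be $I$ or $P_k$. Then there is $\zeta\ge0$ with $E\zeta\le C\psi(k)$ such that*

$$\big|\,\|H_\alpha Qz\|^2-\operatorname{tr}H_\alpha Q\,\big|\le C\eta(k+p_\alpha)+\zeta\qquad\text{for all }\alpha. \tag{5.9}$$

**Proof.** Apply Lemma 2 to each sign, with $w_\alpha=p_\alpha$ and $h=\eta$. For $t\ge k$, Lemma 1 applied to $\mathcal A_t$ gives $EZ_t\le2D\psi(t)\le2D\eta t$. Also $\|\nabla Z_t\|\le2\|P_tz\|$. Finally, $1/(\eta^3k)=k^2/\psi(k)^3\le\psi(k)$.

The main step is the following lemma. To examine the list at scale $k$ we use priors that vary only in the range of $P_k$. The difficulty is that a rule may then select a model outside that range.

**Lemma 4.** *Suppose that $\psi(r)\le cr$, with $c=c(\kappa)$ small enough. Suppose also that, whenever $k\ge r$, $0<v\le1$ and $R^*(\nu)\le k$, some rule has average regret at most $\psi(k)$ under the prior $N(\nu,vP_k)$. Then $\omega(k)\le C\psi(k)$ for all $k\ge r$.*

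**Proof.** *Step* 1. We show that $G_t\le D\psi(t)$ for all $t\geq r$, where $D=D(\kappa)$ is chosen below and $c\le0.01/D$.

Suppose that this fails at $t_0$, and put $\delta=D\psi(t_0)/t_0\le0.01$. Let

$$k=\sup\{t\ge t_0:G_t\ge\delta t\}.$$

Since $G_t$ is bounded and nondecreasing, $k$ is finite, and

$$G_k=\delta k,\qquad G_t\le\delta t\ \ (t\ge k),\qquad \delta k\ge D\psi(k)\ge D\sqrt k. \tag{5.10}$$

Let $\gamma=0.85\delta$, $A=2/(1+\gamma)$, $Q=P_k$ and $\bar Q=I-Q$. Then $1.983\le A\le2$. Take the prior $\theta\sim N(0,(A-1)Q)$. Matching covariances, we can write

$$y=\sqrt A\,Qz+\bar Qz,\qquad \theta-e=-\gamma\sqrt A\,Qz-\bar Qz+\{A(1-\gamma^2)\}^{1/2}Q\tilde z .$$

By (5.3),

$$\|\theta\|^2-L(\alpha)=X_\alpha+\{A(1-\gamma^2)\}^{1/2}\langle H_\alpha y,Q\tilde z\rangle, \tag{5.11}$$

where

$$X_\alpha=-\gamma A\|H_\alpha Qz\|^2-(1+\gamma)\sqrt A\,\langle H_\alpha Qz,\bar Qz\rangle-\|H_\alpha\bar Qz\|^2 .$$

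For $\alpha\in\mathcal A_k$, (5.11) equals $A(1-\gamma^2)^{1/2}\langle H_\alpha z,\tilde z\rangle-\gamma A\|H_\alpha z\|^2$. By Lemma 1 and (5.10), the maximum of (5.11) therefore has mean at least

$$A(1-\gamma^2)^{1/2}\delta k-\gamma A(k+2\delta k)\ge\delta k/4. \tag{5.12}$$

Any rule $\hat\alpha$ is independent of $\tilde z$. So the mean of (5.11) at $\hat\alpha$ is at most $E\max_\alpha X_\alpha$. We have $X_\alpha\le0$ on $\mathcal A_k$. For general $\alpha$, since $\gamma A\le1$, we have $X_\alpha\le Y_\alpha-\gamma Ap_\alpha$, where

$$Y_\alpha=-(1+\gamma)\sqrt A\,\langle H_\alpha Qz,\bar Qz\rangle-\gamma A\{\|H_\alpha Qz\|^2+\|H_\alpha\bar Qz\|^2-p_\alpha\}.$$

For $t\ge k$, Lemma 1 gives

$$E\max_{\alpha\in\mathcal A_t}Y_\alpha\le\{(1+\gamma)\sqrt A+4\gamma A\}G_t\le1.49\,\delta t.$$

The gradient of this maximum has norm at most $C\|P_tz\|$. Lemma 2, with $h=0.04\delta$, gives $Y_\alpha\le1.683\,\delta p_\alpha+\zeta$ whenever $p_\alpha>k$. Since $\gamma A\ge1.685\delta$, it follows that $\max_\alpha X_\alpha\le\zeta$. By (5.10),

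$$E\zeta\le C/(\delta^3k)\le C\delta k/D^4.$$

Choose $D>8$ so that $C/D^4\le1/8$. By (5.12), every rule has average regret at least $\delta k/8\ge D\psi(k)/8>\psi(k)$. This contradicts the hypothesis. Hence Lemma 3 applies.

*Step* 2. Fix $k\ge r$ and $\mu$ with $R^*(\mu)\le k$. Let $Q=P_k$ and $\theta=(\mu+2Q\xi)/\sqrt5$. Since $R^*(\mu/\sqrt5)\le k$, some rule $\hat\alpha$ has average regret at most $\psi(k)$ under this prior. In place of (5.5) we have

$$5L(\alpha)-4\|Q\xi\|^2-R^*=\Delta'_\alpha+4\ell_\alpha(Q\xi)+N_\alpha, \tag{5.13}$$

where

$$\Delta'_\alpha=\Delta_\alpha+4(p_\alpha-\operatorname{tr}H_\alpha Q),\qquad N_\alpha=5q_\alpha(e)-4\{\|H_\alpha Q\xi\|^2-\operatorname{tr}H_\alpha Q\}.$$

Note that $\Delta'_\alpha\ge\Delta_\alpha$, with equality on $\mathcal A_k$, and that $\alpha^*\in\mathcal A_k$. Let $\tilde\alpha$ minimize $\Delta'_\alpha+4\ell_\alpha(Q\xi)$, and let $-\Phi$ be the mean of this minimum. Restricting the minimum to $\mathcal A_k$ shows that $\Phi\ge W_k(\mu)$.

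We check that both $\tilde\alpha$ and $\hat\alpha$ have mean dimension at most $Ck$. Comparison with $\alpha^*$ gives

$$R(\tilde\alpha)\le k+4\{R(\tilde\alpha)^{1/2}+k^{1/2}\}\|Q\xi\|,$$

so $Ep_{\tilde\alpha}\le Ck$. For $\hat\alpha$, we have

$$E\|H_{\hat\alpha}e\|^2\le EL(\hat\alpha)\le EL(\alpha^*)+\psi(k)\le Ck.$$

Since $\eta\le c$ is small, (5.9) with the identity projection gives $Ep_{\hat\alpha}\le Ck$. Another use of (5.9) now yields

$$E|N_{\tilde\alpha}|+E|N_{\hat\alpha}|\le C\psi(k).$$

Given $y$, the conditional mean of $Q\xi$ is $\frac23Qz$, where $z=(2\xi+\sqrt5e)/3$. As $\Delta'_\alpha\ge0$, the mean of (5.13) at $\hat\alpha$ is at least $-\frac23\Phi-C\psi(k)$. At $\tilde\alpha$ it is at most $-\Phi+C\psi(k)$. Therefore $\Phi/3\le5\psi(k)+2C\psi(k)$. This bounds $W_k(\mu)$ and proves the lemma.

**Proof of Theorem 3.** (i) Let $k=R^*+r$ and $\eta=\psi(k)/k\le c$. Apply Lemma 2 to $X_\alpha=-4\ell_\alpha(e)-\Delta_\alpha$, with $w_\alpha=R(\alpha)$ and $h=\eta$. For $t\ge k$ we have $EZ_t\le W_t(\mu)\le\eta t$ and $\|\nabla Z_t\|\le4\sqrt t$. Combining the result with Lemma 3, we obtain $\zeta\ge0$ with $E\zeta\le C\psi(k)$ such that

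$$\max\big\{-4\ell_\alpha(e)-\Delta_\alpha,\ |q_\alpha(e)|\big\}\le C\eta(k+\Delta_\alpha)+\zeta\qquad\text{for all }\alpha. \tag{5.14}$$

Taking expectations in (5.1) gives $E\hat\Delta\le C\eta E\hat\Delta+C\psi(k)$. For small $c$, it follows that $E\hat\Delta\le C\psi(k)$. By (2.1) and (5.14),

$$EL(\hat\alpha_C)\le R^*+C\psi(k),\qquad \min_\alpha L(\alpha)\ge R^*-C\eta k-\zeta .$$

This proves (3.3).

(ii) Under a prior $N(\nu,vP_k)$ as in Lemma 4, $ER^*(\theta)\le(1+\kappa)k$. By (3.2), $\psi(x)\le(1+x/k)\psi(k)$ for all $x\geq r$. The given rule thus has average regret at most $(\kappa+3)\psi(k)$. Apply Lemma 4 with $(\kappa+3)\psi$, and then part (i) with the resulting multiple of $\psi$, decreasing $c$ as needed.

**Proof of Theorem 4.** Clearly (b) implies (a).

Assume (a). Take any sequence of priors $N(\nu,vP_k)$ as in Lemma 4, with $\nu$, $v$ and $k\ge r_n$ depending on $n$. We show that the Bayes regret is $o(k)$. Let $\bar\theta=E(\theta|y)$. Then $\theta-\bar\theta$ is normal and independent of $y$, with covariance at most $P_k$. Put $d_\alpha=\|\bar\theta-H_\alpha y\|$, so that

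$$L(\alpha)=\|\theta-\bar\theta\|^2+d_\alpha^2+2\langle\theta-\bar\theta,\bar\theta-H_\alpha y\rangle .$$

At the model chosen by any rule, the last term is conditionally centered, with standard deviation at most $2d_\alpha$.

Let $\hat\alpha$ be the rule in (a), let $\hat\beta$ minimize $d_\alpha$, and let $\alpha_\nu$ minimize the risk at $\nu$. Since $EL(\alpha_\nu)^2=O(k^2)$, (2.4) gives

$$L(\hat\alpha)=\min_\alpha L(\alpha)+o_p(k)=O_p(k).$$

Thus $d_{\hat\beta}\le d_{\hat\alpha}=O_p(\sqrt k)$, and $L(\hat\beta)\le L(\hat\alpha)+O_p(\sqrt k)$. In addition,

$$L(\hat\beta)^{1/2}\le2\|\theta-\bar\theta\|+L(\alpha_\nu)^{1/2},$$

so $L(\hat\beta)/k$ is uniformly integrable. Hence the average regret of $\hat\beta$ is $o(k)$.

The sequence of priors was arbitrary. So the hypothesis of Lemma 4 holds with $\psi(k)=\epsilon_nk$ for some $\epsilon_n\to0$, which we may take to be at least $r_n^{-1/2}$. This proves (c).

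Now assume (c), and take any sequence of means. Choose $\psi(k)=\epsilon_nk\geq\omega_n(k)$, with $r_n^{-1/2}\le\epsilon_n\to0$. Then (5.14) holds with $k=R^*+r_n$, $\eta\to0$ and $\zeta=o_p(k)$. Also $\ell_{\alpha^*}(e)=O_p(\sqrt k)$, and a consistent variance estimator adds only $o_p(k+\hat\Delta)$ to (5.1). It follows that $\hat\Delta=o_p(k)$. By (2.1), both $L(\hat\alpha_C)$ and $\min_\alpha L(\alpha)$ equal $R^*+o_p(R^*+r_n)$. This gives (b) and the remaining assertions.

**Proof of Theorem 5.** *The list.* Let $k=\lfloor r_n/2\rfloor$ and $N=\lfloor e^{0.229k}\rfloor$. Let $U$ be the span of the first $2k$ coordinate vectors, and let $U'$ be the span of the next $m=\lfloor\kappa_nr_n\rfloor-2k$. Then $m/k\to\infty$. For a subspace $S$, write $x_S$ for the projection of $x$ onto $S$.

Divide the coordinates of $U$ into $k$ consecutive pairs. Independently for $a=1,\dots,N$, let $S_a$ be spanned by one coordinate vector chosen at random from each pair, and let $\bar S_a$ be spanned by the other $k$. Independently, let $T_a$ be a uniformly distributed subspace of $U'$ of dimension $3k$. If $\kappa_n\ge e^{r_n/8}$, we may instead take $m=3kN$ and let the $T_a$ be disjoint blocks of coordinates. The list consists of

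$$U,\qquad U\oplus U',\qquad V_a=S_a\oplus T_a\quad(a=1,\dots,N).$$

Its span has dimension at most $\kappa_nr_n$, so (2.3) holds. We claim that the subspaces can be fixed so that

$$\eta_n:=\max_{a\ne b}\ \sup\{\|x_{T_b}\|:x\in T_a,\ \|x\|=1\}\to0 \tag{5.15}$$

and

$$\Pr\Big\{\max_a\|e_{V_a}\|^2-\|e_U\|^2>4.01k\Big\}\to1. \tag{5.16}$$

For disjoint blocks $\eta_n=0$. For random blocks and a fixed unit vector $x\in U'$, the variable $\|x_{T_b}\|^2$ has the law of $X/(X+X')$, where $X\sim\chi^2_{3k}$ and $X'\sim\chi^2_{m-3k}$ are independent. For large $n$ it exceeds a fixed $\epsilon>0$ with probability at most $2e^{-c_\epsilon m}$. A $1/2$-net of the unit sphere of $T_a$ needs at most $5^{3k}$ points, and $N^25^{3k}e^{-c_\epsilon m}\to0$. So $\eta_n\to_p0$.

For (5.16), put $D_i=|e_{2i-1}^2-e_{2i}^2|/2$, which has mean $2/\pi$. Given $e$,

$$\|e_{S_a}\|^2=\tfrac12\|e_U\|^2+\sum_{i\le k}\varepsilon_iD_i,$$

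with independent random signs $\varepsilon_i$. By Cramér's theorem, the event $\sum\varepsilon_i\ge k/8$ has probability $e^{-kI_1+o(k)}$, where

$$I_1=\tfrac9{16}\log\tfrac98+\tfrac7{16}\log\tfrac78<0.0079 .$$

Given their sum, the signs are exchangeable and nonpositively correlated. On this event, Chebyshev's inequality therefore shows that, with conditional probability at least $1/2$,

$$\sum\varepsilon_iD_i\ge\tfrac18\sum D_i-\Big(2\sum D_i^2\Big)^{1/2}=\Big\{\frac1{4\pi}+o_p(1)\Big\}k. \tag{5.17}$$

Let $g(x)=(x-1-\log x)/2$. Then $\Pr\{\chi^2_{3k}\ge4.935k\}=e^{-kI_2+o(k)}$, where $I_2=3g(1.645)<0.2209$. For random blocks, use the above representation and $\Pr\{X'\le m\}\ge1/2$. Given $e$, with probability at least $e^{-kI_2+o(k)}$,

$$\|e_{T_a}\|^2\ge\frac{4.935k\,\|e_{U'}\|^2}{m+4.935k}=\{4.935+o_p(1)\}k. \tag{5.18}$$

The $o_p$ terms in (5.17) and (5.18) do not depend on $a$. For disjoint blocks, condition only on $e_U$, and use the event $\|e_{T_a}\|^2\ge4.935k$ in place of (5.18).

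In both cases the two events are conditionally independent of each other and across $a$. Since $I_1+I_2<0.229$, both occur for some $a$ with probability tending to one. As $4.935+1/(4\pi)-1>4.014$, (5.16) holds under the joint law of $e$ and the list. By Markov's inequality we can fix lists satisfying (5.15) and (5.16).

*Two uniform bounds.* With probability tending to one,

$$\max_a\|e_{T_a}\|^2\le4.98k,\qquad \min_a\big\{\|e_{T_a}\|^2-\|e_{\bar S_a}\|^2\big\}\ge0.1k. \tag{5.19}$$

The first bound follows from Chernoff's inequality, because $3g(1.66)>0.2297$. For each $a$, the exponential moment at $1/4$ shows that the second fails with probability at most

$$e^{0.025k}\,2^{k/2}\,(3/2)^{-3k/2}\le e^{-0.236k}.$$

On the event (5.19), for every mean and every $a$,

$$L(V_a)-L(U)=\|\mu_{\bar S_a}\|^2-\|\mu_{T_a}\|^2+\|e_{T_a}\|^2-\|e_{\bar S_a}\|^2\ge0.1k-\|\mu_{T_a}\|^2. \tag{5.20}$$

*Proof of* (i). The rule discards $V_a$ if $\|y_{T_a}\|^2<5k$, and applies the $C_p$ to the remaining models. Fix any sequence of means. Let $\mathcal G$ be the nonrandom sublist consisting of $U$, the full model, and those $V_a$ with $\|\mu_{T_a}\|^2\ge10^{-5}k$. On (5.19), every model outside $\mathcal G$ is discarded, because $\sqrt{4.98}+10^{-5/2}<\sqrt5$. By (5.20), every such model also has a larger loss than $U$.

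We show that

$$\sum_{\alpha\in\mathcal G}e^{-\epsilon R(\alpha)}\to0\qquad\text{for every }\epsilon>0. \tag{5.21}$$

Let $j$ be the number of $V_a\in\mathcal G$ with $R(V_a)\le k/\epsilon$. By (5.15), the sum of the projections onto any $i$ of the spaces $T_a$ has norm at most $1+(i-1)\eta_n$; this is seen from their block Gram matrix. Also

$$R(V_a)\ge\|\mu_{U'}\|^2-\|\mu_{T_a}\|^2.$$

If $j\ge2$, the case $i=2$ gives $\|\mu_{U'}\|^2\le4k/\epsilon$ for large $n$. The case $i=j$ then gives $10^{-5}j\le4(1+j\eta_n)/\epsilon$. Hence $j$ is bounded. All risks are at least $2k$, so the sum in (5.21) is at most $(j+2)e^{-2\epsilon k}+Ne^{-k}\to0$.

Condition (5.21) is that of Shibata (1981), for the sublist $\mathcal G$. Normal and chi-square tail bounds now give, uniformly on $\mathcal G$,

$$|\ell_\alpha(e)|+|q_\alpha(e)|=o_p(R(\alpha)). \tag{5.22}$$

In the same way, $\|e_{T_a}\|^2-3k$ and $\langle\mu_{T_a},e\rangle^2/\|\mu_{T_a}\|^2$ are $o_p(R(V_a))$ uniformly over $V_a\in\mathcal G$.

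Suppose that $V_a\in\mathcal G$ is discarded. Then $\|\mu_{T_a}\|\le5\sqrt k$ by (5.19). Expanding $\|y_{T_a}\|^2<5k$ gives $\|\mu_{T_a}\|^2\le2k+o_p(R(V_a))$. Therefore

$$R(U)\le R(V_a)+\|\mu_{T_a}\|^2-2k\le\{1+o_p(1)\}R(V_a),$$

uniformly over these models. Since $U$ is retained, the smallest risk among the retained models is $\{1+o_p(1)\}\min_{\mathcal G}R$. By (2.1) and (5.22), so is the loss of the selected model, and so is the smallest loss in $\mathcal G$. On (5.19), the latter is the smallest loss in the whole list. This proves (i).

*Proof of* (ii) *and* (iii). For each $n$, one of two cases occurs.

*Case* 1. $\mathrm{pen}_n(V_a)-\mathrm{pen}_n(U)\le4.01k$ for all $a$. Take $\mu_n=0$. By (5.16), with probability tending to one $U$ is not selected. We have $L(U)=\{2+o_p(1)\}k$, and the full model has loss of order $m$. By (5.20), the loss ratio is at least $1.05-o_p(1)$.

The $C_p$ falls under this case. Its selected model has dimension at least $4k$ and criterion value at most $\Gamma(U)$. Its loss is therefore at least $L(U)+4k$, which proves (iii).

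*Case* 2. $\mathrm{pen}_n(V_a)-\mathrm{pen}_n(U)>4.01k$ for some $a$. Take $\mu_n\in T_a$ with $\|\mu_n\|^2=2.005k$. Then

$$\|y_{V_a}\|^2-\|y_U\|^2=\{4.005+o_p(1)\}k,$$

so with probability tending to one $V_a$ is not selected. But

$$L(V_a)=\{4+o_p(1)\}k,\qquad L(U)=\{4.005+o_p(1)\}k.$$

By (5.15) and (5.20), every $V_b$ with $b\ne a$ has a larger loss than $U$, with probability tending to one. So does the full model. The loss ratio is therefore at least $1.00125-o_p(1)$.

In both cases, with probability tending to one, the smallest loss is at most $5k$ and the excess loss is at least $0.004k$. Thus (2.4) fails as well.
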